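\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Community Bail Funds with Blocking:\\ Universal Dynamics and Stochastic Ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A community bail fund (CBF) collects donations, posts bail, and recovers part of its money after each trial. We ask whether a large CBF with constant arrival rates settles into an equilibrium. We study the blocking model of Zhang and Pender, in which a request is paid exactly when the balance covers it. Trial times are exponential, amounts have finite variance, and donations are too small to sustain every request. In the fluid limit, the money out on bail always converges. The number of defendants out on bail need not. For every forfeiture probability in $(0,1)$ and every smooth vector field pointing into a cube, we construct finitely supported bail and donation distributions whose fluid limit reproduces that vector field on a globally attracting manifold, up to a constant time change and an arbitrarily small $C^r$ error. In particular, the fluid limit can be chaotic. We also construct funds whose stationary caseload oscillates by any prescribed factor in the large-scale limit, although the fluid equation has exactly one equilibrium. In the other direction, we prove that the blocking process with returns is stochastically increasing in its initial capital if and only if the bail distribution function is concave. Under this condition, and also under partial fulfillment, the fluid limit converges exponentially fast to a unique equilibrium.
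\end{abstract}

\section{Introduction}

\subsection{Background: The Long Run of a Bail Fund}

A community bail fund pays bail for people who would otherwise wait for trial in jail. The money comes back after the trial, less fees and forfeitures, and is then used again. Zhang and Pender \cite{ZP} describe such a fund with several stochastic models. In their \emph{blocking model}, a request is paid in full if the balance covers it and is refused otherwise. Each decision depends on the whole history of the fund, so they turn to fluid limits and stochastic orderings. The returns obstruct the second tool: their ordering theorem with returns does not include the blocking process.

Both tools serve a practical question. Given the rates of donations and requests, how many defendants will the fund keep out of jail once it has settled? The question presumes that the fund settles, and we show that this depends on the distribution of bail amounts. Our fluid results concern underfunded CBFs with exponential trial times, as defined in Section \ref{sec:model}.

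\begin{itemize}
\item \textbf{Universality.} With suitably designed bail and donation amounts, and with each bail either refunded or forfeited in full, the fluid limit of the blocking model approximates any smooth flow that points into a cube, after a constant time change (Theorem \ref{thm:main}). This holds for every forfeiture probability in $(0,1)$. The total money out on bail obeys a stable linear equation throughout.
\item \textbf{Oscillation in steady state.} For some of these funds, the stationary stochastic system converges to a periodic orbit with a uniformly random phase. The caseload along the orbit varies by any prescribed factor, and the only fluid equilibrium receives no stationary mass (Theorem \ref{thm:steady}).
\item \textbf{Ordering and stability.} Blocking with returns is stochastically increasing in its initial capital exactly when the bail distribution function is concave (Theorem \ref{thm:order}). This includes the exponential amounts of \cite{ZP}. In that case, and under partial fulfillment, the fluid limit has a unique, globally attracting equilibrium (Theorem \ref{thm:stable}).
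\end{itemize}

\subsection{Connection to Loss Networks and Dynamical Systems}

Without donations and forfeitures, the blocking model is the multirate Erlang loss system. That system is reversible, and at large scale its stationary law concentrates at one fixed point; see Kelly \cite{Kelly} and the survey \cite{ZZ}. Hunt and Kurtz \cite{HK} obtain fluid limits of loss networks by averaging over the rapidly changing free capacity, and our Theorem \ref{thm:fluid} follows their method. Wang and Chakraborty \cite{WC} describe the fluid limit of a loss queue with unit requests and general service times by a reflection map with memory.

Other queueing systems are known to behave irregularly. Alternative routing \cite{GHK} and customer mobility \cite{AFRT} can produce several stable equilibria. Oscillations arise from delayed information \cite{PRW}, from switching controls \cite{PW}, and from priorities in mean-field networks \cite{RSV}. Bena\"im and Le Boudec \cite{BLB} show by example that a unique fixed point need not describe the stationary regime of a mean-field model. A CBF has just one resource and accepts every request that fits. We show that it can nevertheless approximate arbitrary smooth dynamics, and we know of no earlier result of this kind for a loss system. Our statement is modeled on Smale's theorem for competing species \cite{Smale}. A recent simulation theorem in the same spirit, for auctions, is \cite{AGPS}.

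Our ordering results use a coupling of the type developed for attractive particle systems \cite{GS}. They also use the observation of Crandall and Tartar \cite{CT} that a map which preserves order and mass does not expand $L^1$ distances.

\section{Stochastic Models for CBFs}\label{sec:model}

Donations $d_i>0$ and bail requests $b_j>0$ arrive according to Poisson processes $N^d_\eta$ and $N^b_\eta$ with rates $\eta\lambda_d>0$ and $\eta\lambda_b>0$, where $\eta\ge1$ measures the size of the fund. Request $j$ arrives at time $a_j$, and has trial time $s_j>0$ and poundage rate $p_j\in[0,1]$. The sequences $(d_i)$, $(b_j)$, $(s_j)$, $(p_j)$ are i.i.d., and are independent of one another and of the arrivals. The amounts have finite second moments. If the fund pays $w_j$ toward request $j$, its balance is
\begin{equation}\label{eq:balance}
M_\eta(t)=M_\eta(0)+\underbrace{\sum_{i=1}^{N^d_\eta(t)}d_i}_{\text{Donated}}-\underbrace{\sum_{j=1}^{N^b_\eta(t)}w_j}_{\text{Posted}}+\underbrace{\sum_{j:\,a_j+s_j\le t}(1-p_j)w_j}_{\text{Returned}}.
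\end{equation}
The last sum includes any cases that are pending at time $0$.

\subsection{Blocking and Partial Fulfillment}

The two payment rules are
\[
w_j=b_j\one\{b_j\le M_\eta(a_j-)\}\quad\text{(blocking)},\qquad w_j=b_j\wedge M_\eta(a_j-)\quad\text{(partial fulfillment)}.
\]
Write $d^*,b^*,p^*$ for the means of $d_i,b_j,p_j$, and $F_b$ for the law of $b_j$ and its distribution function. Except in Section \ref{subsec:order}, we assume that trial times are exponential with mean $1$ and that the fund is \emph{underfunded}:
\begin{equation}\label{eq:under}
\lambda_dd^*<p^*\lambda_bb^*.
\end{equation}
That is, donations would not cover the losses if every request were paid.

\paragraph{Remark.} The $\eta$-scaled blocking process in \cite{ZP} compares $b_j$ with the balance divided by $\eta$. It therefore accepts a request only when the fund holds $\eta$ times the amount requested. We keep the original blocking rule of \cite{ZP} at every scale, so our fluid limit differs from their delay equation.

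\subsection{Two Classes of Funds}

\begin{definition}[Regular and Discrete Funds]
A fund is \emph{regular} if it uses partial fulfillment, or if it uses blocking and $F_b$ is concave on $[0,\infty)$. Its balance takes values in $\Sp=[0,\infty)$.

A fund is \emph{discrete} if it uses blocking, $b_j$ and $d_i$ take finitely many integer values, $p_j\in\{0,1\}$, and from every integer balance some sequence of donations and requests leads to balance $0$. Its balance takes values in $\Sp=\{0,1,2,\dots\}$, and $p^*$ is its \emph{forfeiture probability}.
\end{definition}

\subsection{Notation of Paper}

Let $X_\eta(t)=\eta^{-1}\sum_j\delta_{w_j}$, where the sum is over defendants awaiting trial at time $t$. For a finite measure $x$ on $\Sp$ we use the following notation.

\begin{center}
\begin{tabular}{|c|l|}
\hline
$Q(x)=x((0,\infty))$ & caseload: pending defendants who received money\\ \hline
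$L(x)=\int w\,x(dw)$ & money out on bail\\ \hline
$I(x)=\lambda_dd^*+(1-p^*)L(x)$ & rate at which money enters the fund\\ \hline
$D(x,x')=\int_0^\infty|x((w,\infty))-x'((w,\infty))|\,dw$ & distance between states\\ \hline
$\kappa(m,\cdot)$ & law of the payment when the balance is $m$\\ \hline
$\X=\{x:L(x)\le\lambda_bb^*\}$ & fluid state space\\ \hline
$\B$ & set of bail amounts of a discrete fund\\ \hline
\end{tabular}
\end{center}

By \eqref{eq:under}, $\sup_{\X}I<\lambda_bb^*$. In a discrete fund, $x$ is carried by $\B\cup\{0\}$. The atom at $0$ counts refused defendants and affects nothing else, so we identify $x$ with the vector $(x_b)_{b\in\B}$.

\section{The Fluid Limit}

\subsection{The Frozen Balance}

When money is scarce, the balance changes much faster than $X_\eta$. If $X_\eta$ is held at $x$ and time is slowed by the factor $\eta$, the balance has generator
\begin{align*}
\A_xf(m)={}&\lambda_d\E[f(m+d_1)-f(m)]+\int\E[f(m+(1-p_1)w)-f(m)]\,x(dw)\\
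&+\lambda_b\int[f(m-w)-f(m)]\,\kappa(m,dw).
\end{align*}

\begin{lemma}[Averaged Payments]\label{lem:frozen}
Consider a regular or discrete fund. For each $x\in\X$, the generator $\A_x$ has a stationary law $\pi_x$. The measure
\[
\Phi(x):=\lambda_b\int\pi_x(dm)\,\kappa(m,\cdot)
\]
does not depend on the choice of $\pi_x$, and $L(\Phi(x))=I(x)$. For a discrete fund, $\Phi$ is real analytic. For a regular fund, $D(\Phi(x),\Phi(x'))\le(1-p^*)D(x,x')$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:frozen}.
\end{proof}

\subsection{Convergence to the Fluid Limit}

\begin{theorem}[Fluid Limit]\label{thm:fluid}
Consider a regular or discrete fund with deterministic initial states. Suppose that $M_\eta(0)/\eta\to M_0$, and that $X_\eta(0)\to x(0)\in\X$ weakly with bounded second moments. Then $(M_\eta/\eta,X_\eta)\to(m,x)$ in probability, uniformly on bounded time intervals. The limit starts from $(M_0,x(0))$, the first zero $t_0$ of $m$ is finite, and
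\begin{align}
\dot m&=I(x)-\lambda_bb^*, & \dot x&=\lambda_bF_b-x, && t<t_0,\notag\\
m&=0, & \dot x&=\Phi(x)-x, && t\ge t_0.\label{eq:fluid}
\end{align}
\end{theorem}
\begin{proof}
See Appendix \ref{app:fluid}.
\end{proof}

We call these limits \emph{fluid solutions}. Applying $L$ to \eqref{eq:fluid} gives
\begin{equation}\label{eq:money}
\frac{d}{dt}L(x)=\lambda_dd^*-p^*L(x),\qquad t\ge t_0.
\end{equation}
The money out on bail thus converges to $\lambda_dd^*/p^*$. It remains to see how this money is divided among defendants.

\section{Universality of the Blocking Model}\label{sec:univ}

Let $Z=[0,1]^n$. A vector field $V$ on $Z$ \emph{points inward} if $V_j>0$ on the face $z_j=0$ and $V_j<0$ on the face $z_j=1$, for each $j$.

\begin{theorem}[Universality]\label{thm:main}
Fix $p^*\in(0,1)$, integers $n,r\ge1$, a number $\varepsilon\in(0,1)$, and a smooth vector field $V$ on $Z$ that points inward. For every sufficiently small $\tau>0$, there are an underfunded discrete fund with forfeiture probability $p^*$, bail amounts $S_1,\dots,S_n\in\B$, and a vector field $\widehat V$ with $\|\widehat V-V\|_{C^r(Z)}<\varepsilon$, such that $z_j:=x_{S_j}$ satisfies the following.
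\begin{enumerate}
\item[(a)] Equation \eqref{eq:fluid} has a forward invariant $C^r$ manifold, which is a graph over $z\in Z$. On this manifold, $\dot z=\tau\widehat V(z)$.
\item[(b)] Every fluid solution approaches, exponentially fast, a solution that lies on this manifold from some time on.
\item[(c)] The solution that starts with no money and no pending cases has $z(t)\in Z$ and $|\dot z-\tau V(z)|<\tau\varepsilon$ at all times.
\item[(d)] There is a constant $C_0>0$ such that every fluid solution satisfies
\[
\limsup_{t\to\infty}\Big|\frac{Q(x(t))}{C_0}-\sum_{j=1}^nz_j(t)\Big|\le\varepsilon.
\]
\end{enumerate}
\end{theorem}

A fund that is very short of money pays out each inflow almost at once, and keeps a remainder smaller than every bail amount. This remainder is negligible as money, but it can record which refunds have recently arrived. It can also decide whether a large donation frees one defendant or many. We use this feedback in four steps:
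\begin{enumerate}
\item A finite register driven by Poisson streams approximates any positive function of their rates (Section \ref{subsec:register}).
\item The remainder of a fund that pays large requests first acts as such a register (Section \ref{subsec:priority}).
\item Blocking with suitable request rates approximates this priority rule (Section \ref{subsec:rates}).
\item The resulting fluid equation has the required invariant manifold (Section \ref{subsec:manifold}).
\end{enumerate}
In this section and the next, $p=p^*$ and $q=1-p$.

\subsection{A Register Approximates Any Positive Function}\label{subsec:register}

\begin{definition}[Program]
A \emph{register} $R$ takes values in $\{0,\dots,E-1\}$. For $0<e<E$, the operation \emph{add $e$} replaces $R$ by $R+e$ modulo $E$. For a set $\C$ of register values containing $0$, the operation \emph{probe $\C$} subtracts from $R$ the largest element of $\C$ that is at most $R$. The probe containing all values is the \emph{reset}. A \emph{program} consists of finitely many operations applied at constant positive Poisson rates, including the reset, together with additions $e_1,\dots,e_n$ applied at rates $qz_1/2,\dots,qz_n/2$. We write $\rho_z$ for the stationary law of $R$.
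\end{definition}

\begin{lemma}[Register Approximation]\label{lem:register}
Let $\Psi_1,\dots,\Psi_n:Z\to(0,\bar\Psi)$ be smooth, where $\bar\Psi$ is a constant, and let $\varepsilon'>0$. There are a program, integers $0<u_j<E$, and constants $A_j\ge1$ such that $\widetilde\Psi_j(z):=A_j\,\rho_z(R<u_j)$ satisfies
\[
\|\widetilde\Psi_j-\Psi_j\|_{C^r(Z)}<\varepsilon',\qquad\widetilde\Psi_j<\bar\Psi\ \text{ on }Z^+:=[0,3\max_iA_i]^n.
\]
Both inequalities persist if arbitrary further Markov transitions, not depending on $z$, are applied to the register at a sufficiently small total rate.
\end{lemma}

\begin{proof}
\emph{Step 1: Polynomial approximation.} Put
\[
\sigma=1+\frac q2\sum_jz_j,\qquad\nu(z)=(\nu_0,\dots,\nu_n)=\frac1\sigma\Big(1,\frac{qz_1}2,\dots,\frac{qz_n}2\Big).
\]
The map $\nu$ embeds $Z$ smoothly in the probability simplex, away from the face $\nu_0=0$. Regard $1/\Psi_j$ as a function on $\nu(Z)$, and extend it to a smooth function $g_j>1/\bar\Psi$ on the simplex. Choose $c_j>0$ with $1\ge c_1g_1\ge\dots\ge c_ng_n$. Let $\zeta$ be a smooth function with values in $[0,1]$ that equals $1$ on $\nu(Z)$ and $0$ on $\{\nu_0=0\}$, and set $\chi_j=\zeta c_jg_j+1-\zeta$. Then $1\ge\chi_1\ge\dots\ge\chi_n$ and $\chi_j>c_j/\bar\Psi$.

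Let $\bar k$ be multinomial with $N$ trials and probabilities $\nu$. For an integer $\Omega$, define
\[
B_j(\nu)=\E\big[\lfloor\Omega\chi_j(\bar k/N)\rfloor/\Omega\big].
\]
As $\Omega\to\infty$, the coefficients of this polynomial tend to those of the $N$th Bernstein polynomial of $\chi_j$. Bernstein polynomials of a smooth function converge to it in $C^r$. We may therefore fix $N$, and then $\Omega$, so that $c_j/B_j<\bar\Psi$ on the simplex and $c_j/B_j(\nu(z))$ is within $\varepsilon'/3$ of $\Psi_j$ in $C^r(Z)$.

\emph{Step 2: A random word.} Consider independent Poisson streams of symbols. Letter $j\le n$ has rate $qz_j/2$, and each of the letters $n+1,\dots,n+\Omega$ has rate $1/\Omega$. A stop symbol has rate $\beta\in(0,1)$, and a reset has rate $\alpha=\beta^3$. The total rate is $\Sigma=\sigma+\beta+\alpha$.

A \emph{block} is a possibly empty string of letters followed by a stop. Let $k=(k_1,\dots,k_{n+\Omega})$ count its letters, and put
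\[
|k|=\sum_ik_i,\qquad\bar k=\Big(\sum_{i>n}k_i,k_1,\dots,k_n\Big),\qquad\omega(k)=\sum_{i>n}ik_i\bmod\Omega.
\]
The \emph{score} $v(k)$ of the block is $0$ if $|k|\ne N$. If $|k|=N$, it is the number of indices $j$ with $\omega(k)<\lfloor\Omega\chi_j(\bar k/N)\rfloor$. For $N$ independent letters, $\omega(k)$ is uniform given $\bar k$, unless the first entry of $\bar k$ is zero. In that case $\chi_j(\bar k/N)=1$. Since the $\chi_j$ are ordered, $\P(v(k)\ge j)=B_j(\nu)$.

In stationarity, consider the word of symbols since the last reset. The probability of a given word is $\alpha/\Sigma$ times its weight, which is the product of $(\text{rate})/\Sigma$ over its symbols. All blocks together have weight $\beta/(\alpha+\beta)$. Those with score at least $j$ have weight $(\beta/\Sigma)(\sigma/\Sigma)^NB_j(\nu)$. Call a word \emph{$j$-good} if it consists of zero or more complete blocks, each with score less than $j$. Summing a geometric series, the probability of a $j$-good word is
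\[
f_j(z)=\frac{\alpha/\Sigma}{\frac{\alpha}{\alpha+\beta}+\frac\beta\Sigma(\sigma/\Sigma)^NB_j(\nu)}
=\frac{\beta^2}{\frac{\beta\Sigma}{1+\beta^2}+(\sigma/\Sigma)^NB_j(\nu)}.
\]
Set $A_j=c_j/\beta^2$. As $\beta\to0$, we have $A_jf_j\to c_j/B_j(\nu)$ in $C^r(Z)$. Also $A_jf_j\le(1+2\beta)^Nc_j/B_j(\nu)$ for all $z\ge0$. Fix $\beta$ so small that $A_j\ge1$, that $\|A_jf_j-\Psi_j\|_{C^r(Z)}<2\varepsilon'/3$, and that $\sup_{z\ge0}A_jf_j<\bar\Psi$.

\emph{Step 3: Encoding the word.} For an integer $\ell>N$, put
\[
E=\ell^{2n+\Omega},\qquad e_i=\ell^{n+i-1}\ \ (1\le i\le n+\Omega),\qquad u_0=0,\qquad u_j=\ell^{j-1}\ \ (1\le j\le n).
\]
Letter $i$ adds $e_i$ to the register. The stop symbol applies the probe
\[
\C=\{\langle e,k\rangle-u_{v(k)}:|k|<\ell\}.
\]
The numbers $\langle e,k\rangle$ in this set are distinct multiples of $\ell^n$, and $k=0$ gives $0\in\C$.

We claim that after a word of length less than $\ell$, the register equals $\langle e,k\rangle+U$. Here $k$ counts the letters since the last stop, and $U$ is the sum of $u_v$ over the scores $v$ of the completed blocks. Since $U<\ell^n$, this value is less than $E$, so additions preserve the claim. Just before a stop, $U\le(\ell-2)\ell^{n-1}$. The next element of $\C$ above $\langle e,k\rangle-u_{v(k)}$, if any, is at least $\langle e,k\rangle+\ell^n-\ell^{n-1}$, which exceeds the register. The probe therefore leaves $U+u_{v(k)}$, and the claim follows by induction.

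For such words, $R<u_j$ holds exactly when the word is $j$-good. Indeed, a letter after the last stop or a score of at least $j$ contributes at least $u_j$. Fewer than $\ell$ smaller scores contribute less than $u_j$ in total.

Thus $\rho_z(R<u_j)-f_j(z)$ is a signed sum of probabilities of words of length at least $\ell$. On a complex neighborhood of $Z^+$ that does not depend on $\ell$,
\[
\frac{\beta+1+\sum_j|qz_j/2|}{|\Sigma|}\le\varrho<1
\]
for some $\varrho$, because on $Z^+$ the ratio equals $1-\alpha/\Sigma$. The signed sum is holomorphic and $O(\varrho^\ell)$ on this neighborhood. By Cauchy's estimates it tends to zero in $C^r(Z^+)$. A large $\ell$ gives both inequalities.

Finally, $\rho_z=\alpha\delta_0(\alpha-\mathcal G)^{-1}$, where $\mathcal G$ is the generator of all operations other than the reset. This is a smooth function of the finite matrix $\mathcal G$, which proves the last assertion.
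\end{proof}

\subsection{The Remainder of a Fund Is a Register}\label{subsec:priority}

We next use an auxiliary payment rule. Divide a finite set $\B$ of positive integers into \emph{tiers} of consecutive elements, numbered $1,2,\dots$ in increasing order. After each inflow, a \emph{priority fund} makes instantaneous payments until it can afford no amount in $\B$. Each payment is chosen uniformly among the affordable amounts of the highest tier that has one. Between inflows it holds a \emph{remainder} smaller than $\min\B$. Suppose that donations arrive at fixed Poisson rates, and that refunds of size $b$ arrive at rate $qx_b$. We write $\Phi^0_b(x)$ for the stationary rate of payments of size $b$.

\begin{lemma}[Implementation]\label{lem:priority}
Fix a program, integers $0<u_j<E$, constants $A_j>0$, and integers $J,K\ge2$. There is a priority fund with distinguished amounts $S_1,\dots,S_n$ that has the following properties. Write $x=(z,y)$, where $z_j=x_{S_j}$ and $y$ collects the other coordinates. The remainder is the register driven by the program and by further transitions, independent of $x$, of total rate $2\sum_jA_j/K$. The reset is performed by a donation. With $\widetilde\Psi_j=A_j\rho_z(R<u_j)$ computed for this register,
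\begin{equation}\label{eq:phi0}
\Phi^0_{S_j}(x)=\frac q2z_j+\widetilde\Psi_j(z),\qquad\Phi^0_b(x)=qy_b+h_b(z)\quad\text{for all other }b.
\end{equation}
The functions $h_b$ are smooth and positive. On $Z$, uniformly in $J$ and $K$,
\begin{equation}\label{eq:count}
\sum_bh_b(z)=J\sum_j\Big(\frac q2z_j+\widetilde\Psi_j(z)\Big)+O(1).
\end{equation}
\end{lemma}

\begin{proof}
Put $\Delta_j=JE+e_j$ and $H=K(J+1)E+E$. We introduce bail amounts and donations in groups. The smallest bail amount of each group after the first exceeds, by at least $H$, every bail amount and donation in the earlier groups. Tiers are singletons unless stated otherwise. Below, $R<E$ denotes the remainder before an inflow.

\emph{Additions.} The first group has the single bail amount $E$. Each constant-rate addition $e$ is a donation of size $e$ at the same rate. It leaves the remainder $R+e$ modulo $E$.

\emph{Probes.} For each probe $\C=\{0=c_0<\dots<c_k\}$, take a large integer $P$ and the bail amounts
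\[
3^iP+c_i\quad(0\le i\le k),\qquad2\cdot3^{i-1}P\quad(1\le i\le k).
\]
A donation of size $3^kP$ arrives at the rate of the probe. Suppose that the balance is $3^iP+R$. If $R\ge c_i$, the fund pays $3^iP+c_i$ and is left with $R-c_i$. Otherwise it pays $2\cdot3^{i-1}P$ and is left with $3^{i-1}P+R$. Starting from $i=k$, the fund thus performs the probe with at most $E$ payments.

\emph{Distinguished amounts.} For each $j\le n$, take a large integer $S_j$, the two-element tier $\{S_j-\Delta_j,S_j\}$, and the amount $KS_j+u_j$. A donation of size $KS_j$ arrives at rate $2A_j/K$.

When $S_j$ is refunded, the fund pays $S_j$ again with probability $1/2$. Otherwise it pays $S_j-\Delta_j$ and holds $R+JE+e_j<H$. It then makes $J$ or $J+1$ payments of size $E$, which leave $R+e_j$ modulo $E$. So $e_j$ is added to the register at rate $qz_j/2$, as the program requires.

When $KS_j$ is donated and $R\ge u_j$, the fund makes the single payment $KS_j+u_j$. If instead $R<u_j$, the fund makes $K$ payments from the tier $\{S_j-\Delta_j,S_j\}$. Both amounts are affordable each time, so the number $k$ of payments $S_j-\Delta_j$ is binomial with mean $K/2$. The fund then holds $R+k\Delta_j<H$, and makes between $Jk$ and $(J+1)k$ payments of size $E$. These donations are the further transitions in the statement. They produce payments of size $S_j$ at rate
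\[
\frac{2A_j}K\cdot\rho_z(R<u_j)\cdot\frac K2=\widetilde\Psi_j(z).
\]

\emph{All other refunds.} Distinct bail amounts differ by at least $E$. Hence an inflow of size $b\in\B\setminus\{S_1,\dots,S_n\}$ is paid out at once as one payment of size $b$, and the remainder does not change. This gives the term $qy_b$, and shows that the register does not depend on $y$. Finally, add donations of every such size $b$, at total rate $1$. They leave the register unchanged and make each $h_b$ positive.

We have proved \eqref{eq:phi0}. Each $h_b$ is a polynomial in $z$ and the entries of $\rho_z$, and so is smooth. Adding up the payments listed above gives \eqref{eq:count}.
\end{proof}

\subsection{Blocking Approximates the Priority Rule}\label{subsec:rates}

\begin{lemma}[Priorities from Request Rates]\label{lem:rates}
Take the bail amounts and donations of Lemma \ref{lem:priority}. Consider the blocking fund with forfeiture probability $p$ in which each amount in tier $i$ is requested at rate $\eta\theta^{-i}$. For small $\theta>0$, this fund is discrete and underfunded. Any fixed box $[0,c]^{\B}$ lies in $\X$ for small $\theta$, and $\Phi\to\Phi^0$ in $C^r$ on that box as $\theta\to0$.
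\end{lemma}

\begin{proof}
From any balance, payments of size $E$ lead to a balance below $E$. The reset donation and its payments then lead to $0$, so the fund is discrete. As $\theta\to0$, the donations stay fixed while $\lambda_bb^*\to\infty$. This gives \eqref{eq:under} and the statement about $\X$.

Let $i(m)$ be the highest tier containing an amount at most $m$, with $i(m)=0$ for $m<E$. Multiply all rates of $\A_x$ out of state $m$ by $\theta^{i(m)}$. The new rates are polynomials in $(x,\theta)$, and a payment $b\le m$ has rate $\theta^{i(m)-i(b)}$. At $\theta=0$, this chain is the priority fund, except that payments take exponential times during which inflows are suspended. For $x$ in the box and small $\theta\ge0$, the state $0$ is reachable and the drift at large $m$ is negative. By Lemma \ref{lem:analytic} in the appendix, the stationary probability $\tilde\pi$ of any set of states is analytic in $(x,\theta)$, including at $\theta=0$. Undoing the time change gives
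\[
\Phi_b(x)=\frac{\sum_{m\ge b}\tilde\pi(m)\,\theta^{i(m)-i(b)}}{\sum_m\tilde\pi(m)\,\theta^{i(m)}}.
\]
At $\theta=0$, the denominator is $\tilde\pi([0,E))>0$. The ratio is then the number of payments of size $b$ per unit of time spent below $E$, which is $\Phi^0_b(x)$. Since the ratio is analytic, it converges in $C^r$.
\end{proof}

\subsection{The Invariant Manifold}\label{subsec:manifold}

We use the persistence theorem for normally hyperbolic manifolds (\cite{Fen}, \cite[Theorem 4.1]{HPS}) in the following form. Suppose that a $C^r$ vector field has a compact $C^r$ invariant manifold without boundary. Suppose that the normal directions contract at a rate greater than $r$ times every rate of expansion or contraction along the manifold. Then each sufficiently $C^r$-close vector field has a $C^r$-close, normally contracting invariant manifold. A fixed neighborhood of it is covered by $C^1$ \emph{stable fibers}, one transverse to the manifold at each of its points. A solution that starts in a fiber approaches the solution through the base point exponentially fast.

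\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Choice of the fund.} Put $\bar\Psi=1-q/2$ and $\Psi_j(z)=\bar\Psi z_j+\tau V_j(z)$. Since $V$ points inward, $0<\Psi_j<\bar\Psi$ on $Z$ for small $\tau$. Apply Lemma \ref{lem:register}, and then Lemma \ref{lem:priority} with $K$ large. We can arrange that
\[
\widetilde V(z):=\big(\widetilde\Psi(z)-\bar\Psi z\big)/\tau
\]
points inward and is within $\varepsilon/2$ of $V$ in $C^r(Z)$, whatever the value of $J$. Take $J$ large, as specified in the proof of (d). Choose $\theta$ in Lemma \ref{lem:rates} last. By \eqref{eq:phi0}, the fluid equation is
\begin{equation}\label{eq:skew}
\dot z=\tau\widetilde V(z)+o(1),\qquad\dot y=h(z)-py+o(1),
\end{equation}
where the errors tend to zero in $C^r$ on each fixed box as $\theta\to0$.

Regard $Z$ as a subset of the torus $\mathbb T=\mathbb R^n/3\mathbb Z^n$. Extend $h$ from $Z$ to a smooth positive function on $\mathbb T$. Choose $Y$ so that all its components are less than $pY$, and let $\K=\{(z,y):z\in Z,\ 0\le y_b\le Y\}$. For small $\theta$, the field \eqref{eq:skew} points strictly into $\K$. The empty state belongs to $\K$, so (c) follows.

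\emph{Every solution enters $\K$.} By \eqref{eq:money}, every solution eventually stays in the set $\{L(x)\le2\lambda_dd^*/p\}$. This set does not depend on $\theta$, and on it
\[
\dot z_j=\widetilde\Psi_j(z)-\bar\Psi z_j+o(1).
\]
Since $\widetilde\Psi_j\le A_j$ and $\bar\Psi>1/2$, eventually $z\in Z^+$. Since $\max_{Z^+}\widetilde\Psi_j<\bar\Psi$, eventually $z\in Z$. The equation for $y$ then brings the solution into $\K$. Strict inwardness also keeps $z$ eventually in a compact subset of the interior of $Z$.

\emph{Proof of (a) and (b).} Extend $\widetilde V$ from $Z$ to $\mathbb T$ by a bounded linear extension operator. Its derivative is then bounded by a constant $\Lambda$ that depends only on $V$, $n$ and $r$. We require $r\tau\Lambda<p$. Let $\phi_t$ be the flow of $\tau\widetilde V$ on $\mathbb T$, and define
\[
\Gamma_0(z)=\int_0^\infty e^{-pt}\,h(\phi_{-t}z)\,dt.
\]
The derivatives of $\phi_{-t}$ up to order $r$ grow at most like $e^{r\tau\Lambda t}$ times a polynomial, so $\Gamma_0$ is $C^r$. Its components lie in $(0,Y)$. For the extended system \eqref{eq:skew} without errors,
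\begin{equation}\label{eq:normal}
\frac d{dt}\big(y-\Gamma_0(z)\big)=-p\big(y-\Gamma_0(z)\big).
\end{equation}
The graph of $\Gamma_0$ therefore satisfies the hypothesis of the persistence theorem.

Extend the errors in \eqref{eq:skew} from $\K$ by a bounded linear extension operator, so that they remain $o(1)$ in $C^r$. For small $\theta$, the extended system has an invariant graph $y=\Gamma(z)$ that is $C^r$-close to $\Gamma_0$. The part over $Z$ lies in $\K$, where the extended system is the fluid equation. On it $\dot z=\tau\widehat V(z)$, with $\widehat V\to\widetilde V$ in $C^r$ as $\theta\to0$. This proves (a).

Along fluid solutions in $\K$, equation \eqref{eq:normal} holds up to $o(1)$. Each solution therefore enters the neighborhood covered by stable fibers, and approaches a solution on the graph exponentially fast. The latter eventually lies over $Z$, because $z$ stays away from the boundary of $Z$. This proves (b).

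\emph{Proof of (d).} Note that $qz_j/2+\widetilde\Psi_j=z_j+\tau\widetilde V_j$. Let $\xi=(p/J)\sum_by_b-\sum_jz_j$. In $\K$, equations \eqref{eq:count} and \eqref{eq:skew} give
\[
\dot\xi=-p\xi-q\tau\sum_j\widetilde V_j(z)+O(1/J)+o(1).
\]
The sum is bounded in terms of $V$ and $n$ alone. Taking $\tau$ small, then $J$ large, and then $\theta$ small gives $\limsup|\xi|\le\varepsilon/2$. Since $0\le Q(x)-\sum_by_b\le n$ in $\K$, part (d) holds with $C_0=J/p$ for large $J$.
\end{proof}

\begin{corollary}[Chaos]
For every $p^*\in(0,1)$, there is an underfunded discrete fund whose fluid equation has a hyperbolic attractor of positive topological entropy.
\end{corollary}

\begin{proof}
The suspension of the solenoid is such an attractor, and it is structurally stable \cite{KH}. Embed a trapping region for it in the interior of $Z$, with $n$ large, and make the normal directions contract. Extend the field so that it points inward on $Z$, and apply Theorem \ref{thm:main} with $r=1$. For small $\varepsilon$, the field $\widehat V$ has an equivalent attractor. The invariant manifold is normally contracting, so this is a hyperbolic attractor of \eqref{eq:fluid}.
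\end{proof}

\section{Steady State Behavior of the Blocking Model}

Theorem \ref{thm:main} lets $\eta\to\infty$ before $t\to\infty$. Oscillation also survives when the limits are taken in the opposite order.

\begin{theorem}[Stationary Oscillation]\label{thm:steady}
For every $p^*\in(0,1)$ and $G>1$, there is an underfunded discrete fund with forfeiture probability $p^*$ and the following properties.
\begin{enumerate}
\item[(a)] The fluid equation has exactly one equilibrium. It also has an attracting periodic solution $x^\circ$ with
\[
\max_tQ(x^\circ(t))\ge G\min_tQ(x^\circ(t)),\qquad L(x^\circ(t))\equiv\lambda_dd^*/p^*.
\]
The solution that starts from the empty fund converges to this orbit.
\item[(b)] For each $\eta$, the chain $(M_\eta,X_\eta)$ has a unique stationary law. As $\eta\to\infty$, the stationary process $X_\eta(\cdot)$ converges in distribution to $x^\circ(\cdot+U)$, where $U$ is uniform over one period.
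\end{enumerate}
\end{theorem}

\begin{proof}
The field $\dot v=(1-|v|^2)v+(-v_2,v_1)$ points into $[-2,2]^2$. It has a hyperbolic source at $0$ and a hyperbolic cycle $|v|=1$ that attracts every other point. This picture persists under small $C^1$ perturbations. Transport the field to $[0,1]^2$ by an increasing diffeomorphism in each coordinate, chosen so that the cycle passes very close to $(0,0)$ and $(1,1)$. Apply Theorem \ref{thm:main} with $r=1$ and small $\varepsilon$.

By parts (a) and (b) of that theorem, every fluid solution converges either to a single equilibrium $\bar x$ or to an exponentially stable periodic orbit. By part (c), the solution from the empty fund never enters $\{|v|<1/2\}$, so it converges to the orbit. Part (d) gives the factor $G$, and \eqref{eq:money} shows that $L$ is constant on the orbit. This proves (a).

To prove (b), we show that the stationary laws are tight and that their limits give no mass to $\bar x$. The details are in Appendix \ref{app:steady}.
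\end{proof}

\section{Stochastic Ordering}

\subsection{Ordering with Returns}\label{subsec:order}

In this subsection, trial times have any distribution on $(0,\infty)$, condition \eqref{eq:under} is not needed, and no cases are pending at time $0$.

Two blocking funds that see the same requests do not stay ordered, since the richer one may pay a request that the poorer one refuses. When $F_b$ is concave, a different coupling of the payments avoids this.

\begin{lemma}[Monotone Payments]\label{lem:psi}
For a regular fund there is a function $\psi(m,u)$ such that $\psi(m,U)$ has law $\kappa(m,\cdot)$ when $U$ is uniform on $(0,1)$, and both $\psi(m,u)$ and $m-\psi(m,u)$ are nondecreasing in $m$.
\end{lemma}

\begin{proof}
Let $F_b^{-1}(u)=\inf\{w\ge0:F_b(w)\ge u\}$. For partial fulfillment, take $\psi(m,u)=m\wedge F_b^{-1}(u)$. For blocking, take
\[
\psi(m,u)=F_b^{-1}\big((F_b(m)-u)^+\big).
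\]
Then $\P(\psi(m,U)>w)=(F_b(m)-F_b(w))^+$ for $w\ge0$, which is the tail of $b_1\one\{b_1\le m\}$. This $\psi$ is nondecreasing in $m$. Let $w=\psi(m,u)\le m$ and $h>0$. By concavity,
\[
F_b(w+h)\ge F_b(w)+F_b(m+h)-F_b(m)\ge F_b(m+h)-u.
\]
Hence $\psi(m+h,u)\le w+h$.
\end{proof}

\begin{theorem}[Ordering with Returns]\label{thm:order}\leavevmode
\begin{enumerate}
\item[(a)] Consider two regular funds with the same payment rule, arrival rates, bail distribution and trial time distribution. Suppose that $M(0)\le M'(0)$, $d_1\le_{\rm st}d_1'$ and $p_1\ge_{\rm st}p_1'$. Then their balances and payments can be coupled so that $M(t)\le M'(t)$ for all $t$ and $w_j\le w_j'$ for all $j$.
\item[(b)] Under blocking, $M(t)$ is stochastically nondecreasing in $M(0)\in[0,\infty)$ for every $t$ if and only if $F_b$ is concave on $[0,\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), use the same arrival times, trial times and uniform variables $U_j$ in both funds, with $d_i\le d_i'$ and $p_j\ge p_j'$. Let $w_j=\psi(M(a_j-),U_j)$, and define $w'_j$ likewise. Each fund then has the correct law. We proceed by induction over events. At a request, Lemma \ref{lem:psi} orders both the payments and the new balances. Each donation or return reaches both funds at the same time, and is at least as large in the second.

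For (b), sufficiency follows from (a). For necessity, start at $M(0)=w+h$, where $w>0$ and $h\ge0$. As $t\to0$,
\[
\P(M(t)\le h)=\eta\lambda_bt\,\P(w\le b_1\le w+h)+o(t).
\]
So $\P(w\le b_1\le w+h)$ is nonincreasing in $w>0$. Taking $h=0$ shows that $F_b$ has no atoms. A continuous function whose increments of each fixed length are nonincreasing is concave.
\end{proof}

\subsection{Ordered Funds Reach Equilibrium}

We now return to underfunded CBFs with exponential trial times.

\begin{theorem}[Global Stability]\label{thm:stable}
For a regular fund, \eqref{eq:fluid} has a unique equilibrium $x^*$. Every fluid solution satisfies
\[
D(x(t),x^*)\le e^{-p^*(t-t_0)}D(x(t_0),x^*),\qquad t\ge t_0.
\]
Under blocking, $Q(x(t))\to Q(x^*)$ as well.
\end{theorem}

\begin{proof}
The measures in $\X$ with total mass $\lambda_b$ form a complete space under $D$, and $\Phi$ maps $\X$ into this space. By Lemma \ref{lem:frozen}, $\Phi$ has a unique fixed point $x^*$. Put $f(t)=D(x(t),x^*)$. Variation of constants in \eqref{eq:fluid} gives
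\[
e^tf(t)\le e^{t_0}f(t_0)+(1-p^*)\int_{t_0}^te^sf(s)\,ds,
\]
and Gronwall's inequality gives the bound.

For $h>0$, the integral of $(w/h)\wedge1$ against $x(t)$ therefore converges to its integral against $x^*$. Under blocking, these integrals differ from $Q(x(t))$ and $Q(x^*)$ by at most $\lambda_bF_b(h)+O(e^{-t})$. Let $t\to\infty$ and then $h\to0$.
\end{proof}

\section{Conclusion}

In a large underfunded CBF with exponential trial times, the long-run money out on bail depends only on the donations and the mean poundage. The caseload is a different matter. If the bail density is nonincreasing, it reaches a unique equilibrium, which can be computed by iterating $\Phi$. For suitably chosen discrete amounts, it can be periodic or chaotic, and the fixed point can fail to describe even the stationary system. A theory that predicts the caseload from a fluid equilibrium must therefore restrict the distributions it allows.

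The funds in Theorem \ref{thm:main} have widely separated bail amounts and refuse most requests. We do not claim that existing funds oscillate, or that every nonconcave bail distribution allows oscillation. It remains open whether a unimodal bail density forces convergence.

\begin{thebibliography}{99}
\small
\bibitem{AGPS} I. Anagnostides, I. Gemp, G. Piliouras, and K. Spendlove. Chaos in autobidding auctions. arXiv:2602.09118, 2026.
\bibitem{AFRT} N. Antunes, C. Fricker, P. Robert, and D. Tibi. Stochastic networks with multiple stable points. \emph{Annals of Probability}, 36, 2008.
\bibitem{BLB} M. Bena\"im and J.-Y. Le Boudec. A class of mean field interaction models for computer and communication systems. \emph{Performance Evaluation}, 65, 2008.
\bibitem{CT} M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. \emph{Proceedings of the American Mathematical Society}, 78, 1980.
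\bibitem{Fen} N. Fenichel. Persistence and smoothness of invariant manifolds for flows. \emph{Indiana University Mathematics Journal}, 21, 1971.
\bibitem{FW} M. I. Freidlin and A. D. Wentzell. \emph{Random Perturbations of Dynamical Systems}. Springer, 1984.
\bibitem{GHK} R. J. Gibbens, P. J. Hunt, and F. P. Kelly. Bistability in communication networks. In \emph{Disorder in Physical Systems}. Oxford University Press, 1990.
\bibitem{GS} T. Gobron and E. Saada. Couplings, attractiveness and hydrodynamics for conservative particle systems. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 46, 2010.
\bibitem{HPS} M. W. Hirsch, C. C. Pugh, and M. Shub. \emph{Invariant Manifolds}. Lecture Notes in Mathematics 583. Springer, 1977.
\bibitem{HK} P. J. Hunt and T. G. Kurtz. Large loss networks. \emph{Stochastic Processes and their Applications}, 53, 1994.
\bibitem{KH} A. Katok and B. Hasselblatt. \emph{Introduction to the Modern Theory of Dynamical Systems}. Cambridge University Press, 1995.
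\bibitem{Kelly} F. P. Kelly. Blocking probabilities in large circuit-switched networks. \emph{Advances in Applied Probability}, 18, 1986.
\bibitem{PRW} J. Pender, R. H. Rand, and E. Wesson. Queues with choice via delay differential equations. \emph{International Journal of Bifurcation and Chaos}, 27, 2017.
\bibitem{PW} O. Perry and W. Whitt. Chattering and congestion collapse in an overload switching control. \emph{Stochastic Systems}, 6, 2016.
\bibitem{RSV} A. Rybko, S. Shlosman, and A. Vladimirov. Spontaneous resonances and the coherent states of the queuing networks. \emph{Journal of Statistical Physics}, 134, 2009.
\bibitem{Smale} S. Smale. On the differential equations of species in competition. \emph{Journal of Mathematical Biology}, 3, 1976.
\bibitem{WC} M. Wang and P. Chakraborty. Volterra-Skorokhod reflection and fluid limits of loss queues. arXiv:2610.22607, 2026.
\bibitem{ZZ} S. Zachary and I. Ziedins. Loss networks. arXiv:0903.0640, 2009.
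\bibitem{ZP} Y. Zhang and J. Pender. Community bail fund systems: Fluid limits and approximations. arXiv:2507.05490, 2025.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{A Supporting Lemma}

\begin{lemma}[Analytic Dependence]\label{lem:analytic}
Consider continuous-time chains on $\{0,1,\dots\}$ indexed by $a$ in a compact subset of $\mathbb R^k$. Suppose that jump sizes are bounded, and that the rate of each jump is a polynomial in $a$ which does not depend on the state $m$ once $m\ge m_0$. Suppose that for each $a$, the drift for $m\ge m_0$ is negative and $0$ is reachable from every state. Then each chain has a unique stationary law $\pi_a$. For bounded $f$, the map $a\mapsto\pi_a(f)$ is locally the restriction of an analytic function.
\end{lemma}

\begin{proof}
Uniformize the chains at a common rate. Let $P_a$ be the resulting transition matrix with all transitions into $0$ deleted. Fix $a_0$. For small $\gamma>0$, the function $v(m)=e^{\gamma m}$ satisfies
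\[
P_av\le\varrho v+C\one_{[0,m_0)}
\]
for some $\varrho<1$ and all $a$ in the index set near $a_0$. The expected number of visits to $[0,m_0)$ before reaching $0$ is bounded over starting states. Summing the inequality gives $\sum_{i\ge0}P_a^iv\le C_av$. So the chain returns to $0$ in finite mean time, and $\mathrm{Id}-P_a$ is invertible on the Banach space with norm $\sup|f|/v$. The cycle formula reads
\[
\pi_a(f)=\frac{[(\mathrm{Id}-P_a)^{-1}f](0)}{[(\mathrm{Id}-P_a)^{-1}\one](0)}.
\]
The map $a\mapsto P_a$ is a polynomial with values in the bounded operators on this space. The inverse, and hence the ratio, is analytic near $a_0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:frozen}}\label{app:frozen}

Compactify $\Sp$ by a point $\infty$, and set $\kappa(\infty,\cdot)=F_b$. For both classes of funds, $\kappa(m,\cdot)$ is weakly continuous in $m$ and stochastically dominated by $F_b$. Its mean is therefore continuous too. If $f$ is continuous with compact support in $\Sp$, then $\A_xf(m)$ is jointly continuous in $(x,m)$, with value $0$ at $m=\infty$. Since the jump rates are bounded, a finite measure on $\Sp$ that annihilates all these functions $\A_xf$ is invariant.

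\emph{Existence and balance.} Start the frozen process at $0$, and take a limit point of its time-averaged laws on $\Sp\cup\{\infty\}$. The restriction of this limit to $\Sp$ is invariant. If the restriction were zero, the mean balance divided by time would tend to $I(x)-\lambda_bb^*<0$ along a subsequence, which is impossible. So a stationary law exists. For any stationary law, integrate $\A_xf$ with $f(m)=m\wedge k$ and let $k\to\infty$. Dominated convergence gives $L(\Phi(x))=I(x)$.

\emph{Discrete funds.} Lemma \ref{lem:analytic} gives uniqueness and analyticity.

\emph{Regular funds.} Write $x\preceq x'$ if $x((w,\infty))\le x'((w,\infty))$ for all $w\ge0$. In that case, generate the two streams of returns from one Poisson process by inverting these tails, with common poundage rates. Generate the payments by Lemma \ref{lem:psi}. The two frozen processes then stay ordered if they start ordered.

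In particular, the law of the frozen process started at $0$ increases with time and lies below every stationary law. It converges to a smallest stationary law, which increases with $x$. The measure $\Phi(x)$ computed from any other stationary law dominates the one computed from the smallest. The two have the same mass and the same first moment, so they are equal. Thus $\Phi$ is well defined and preserves $\preceq$.

Given $x$ and $x'$, let $\underline x$ be a measure whose tail is the minimum of their tails. As in \cite{CT},
\[
D(\Phi(x),\Phi(\underline x))=L(\Phi(x))-L(\Phi(\underline x))=(1-p^*)D(x,\underline x),
\]
and the same holds for $x'$. Adding the two identities proves the contraction bound, since $D(x,\underline x)+D(x',\underline x)=D(x,x')$.\qed

\subsection{Proof of Theorem \ref{thm:fluid}}\label{app:fluid}

Fix $T$. For $t\le T$,
\[
\int(1+w^2)\,X_\eta(t)(dw)\le\int(1+w^2)\,X_\eta(0)(dw)+\frac1\eta\sum_{j=1}^{N^b_\eta(T)}(1+b_j^2),
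\]
and the right side has bounded expectation. Let $g$ be bounded and continuous, and let $f$ be continuous with compact support. The following are martingales with variance $O(1/\eta)$:
\begin{gather}
\langle g,X_\eta(t)-X_\eta(0)\rangle-\int_0^t\big\langle g,\lambda_b\kappa(M_\eta(s),\cdot)-X_\eta(s)\big\rangle\,ds,\label{eq:m1}\\
\frac{M_\eta(t)-M_\eta(0)}\eta-\int_0^t\Big(I(X_\eta(s))-\lambda_bL\big(\kappa(M_\eta(s),\cdot)\big)\Big)ds,\label{eq:m2}\\
\frac{f(M_\eta(t))-f(M_\eta(0))}\eta-\int_0^t\A_{X_\eta(s)}f(M_\eta(s))\,ds.\label{eq:m3}
\end{gather}
They tend to zero uniformly in probability, by Doob's inequality. The moment bound gives compact containment for $X_\eta$, bounds the drifts, and allows first moments to pass to weak limits. Hence $(M_\eta/\eta,X_\eta)$ is tight with continuous limits. The occupation measures $ds\,\delta_{M_\eta(s)}$ live on the compact space $[0,T]\times(\Sp\cup\{\infty\})$. Let $(m,x,ds\,\gamma_s)$ be a joint subsequential limit.

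From \eqref{eq:m1} and \eqref{eq:m2},
\[
\dot x=\lambda_b\gamma_s\kappa-x,\qquad\dot m=I(x)-\lambda_bL(\gamma_s\kappa).
\]
Since $L(\gamma_s\kappa)\le b^*$, the first equation keeps $x$ in $\X$. Apply \eqref{eq:m3} to a countable dense family of functions $f$. For almost every $s$, the restriction of $\gamma_s$ to $\Sp$ is then invariant for $\A_{x(s)}$. Call its mass $\vartheta(s)$. Lemma \ref{lem:frozen} gives
\[
\lambda_b\gamma_s\kappa=\vartheta\,\Phi(x)+(1-\vartheta)\lambda_bF_b,\qquad\dot m=(1-\vartheta)\big(I(x)-\lambda_bb^*\big)\le0.
\]
While $m>0$, the unscaled balance tends to infinity, so $\vartheta=0$. Thus $m$ reaches zero at a finite time $t_0$. It stays there, which forces $\vartheta=1$ almost everywhere after $t_0$. These are the stated equations.

By Lemma \ref{lem:frozen}, $\Phi$ is Lipschitz, so the equations determine $x$ on $(0,\infty)$. The total mass solves a linear equation, which determines the atom at $0$. The limit is therefore unique, and the whole sequence converges.\qed

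\subsection{Proof of Theorem \ref{thm:steady}(b)}\label{app:steady}

We compare the probability of leaving the cycle with that of leaving the equilibrium, in the manner of Freidlin and Wentzell \cite{FW}. Write $\Xi_\eta=(M_\eta/\eta,X_\eta)$. Fluid solutions depend continuously on their initial state, because $\Phi$ is Lipschitz and $\dot m$ is bounded away from zero before $t_0$.

\emph{Step 1: Tightness.} The empty state is reachable from every state: first bring the balance to $0$, and then let all pending cases end in forfeiture. Let $W=M_\eta/\eta+qL(X_\eta)$. The end of a trial changes $W$ by an amount of mean zero. When $M_\eta\ge\max\B$, the drift of $W$ is therefore $-c_0:=\lambda_dd^*-p\lambda_bb^*<0$. Otherwise the drift is bounded and $W\le C(1+Q)$, where $Q=Q(X_\eta)$. Hence the generator $\mathcal L$ satisfies
\[
\mathcal LW^2\le-2c_0W+C_1(1+Q),\qquad\mathcal LQ\le\lambda_b-Q,
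\]
uniformly in $\eta\ge1$. Foster's criterion for $W^2+C_1Q$ gives a unique stationary law $\Pi_\eta$ of $\Xi_\eta$, with $\sup_\eta\Pi_\eta(W)<\infty$. These laws are tight.

Comparison with infinite-server queues shows that their limit points are carried by $[0,\infty)\times\X$. By Theorem \ref{thm:fluid}, these limit points are invariant under the fluid flow. Each is thus a mixture of the point mass at $(0,\bar x)$ and the law of $(0,x^\circ(U))$. It remains to exclude the point mass.

\emph{Step 2: Leaving the cycle is exponentially unlikely.} Fix $T$, a tolerance, and a compact set of initial states in $[0,\infty)\times\X$. Outside an event of exponentially small probability, at most $2\eta\lambda_bT$ requests arrive by time $T$. List the martingales \eqref{eq:m1}--\eqref{eq:m3} with $f$ and $g$ indicators of single points. Under the bound on requests, the argument of Appendix \ref{app:fluid} is pathwise. It applies to any sequence of paths with $\eta\to\infty$ along which every listed martingale tends to zero uniformly.

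By contradiction, there is an integer $k$ with the following property. If $\eta\ge k$, the bound on requests holds, and the first $k$ martingales stay within $1/k$ of zero, then $\Xi_\eta$ stays within the tolerance of its fluid solution on $[0,T]$. While the bound on requests holds, these martingales have jumps of size $O(1/\eta)$ at total rate $O(\eta)$. By Bernstein's inequality for martingales, the tolerance is exceeded with probability at most $e^{-c\eta}$, for some $c>0$ and all large $\eta$.

The cycle is exponentially stable. So it has a small compact neighborhood $\mathcal N$ in $[0,\infty)\times\X$, not containing $(0,\bar x)$, which the fluid flow maps into its relative interior at some time $T$. We obtain $c>0$ such that, for all large $\eta$,
\begin{equation}\label{eq:stay}
\P\big(\Xi_\eta(iT)\notin\mathcal N\big)\le i\,e^{-c\eta}\qquad\text{for all }i\ge1\text{ and all initial states in }\mathcal N.
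\end{equation}

\emph{Step 3: Leaving the equilibrium is more likely.} Near $\bar x$, every point off the stable fiber through $\bar x$ is attracted to the cycle. This fiber is a $C^1$ manifold of codimension two, so some coordinate direction $b\in\B$ is not tangent to it. Moreover $\bar x_b=\Phi_b(\bar x)>0$, because donations make the support of $\pi_{\bar x}$ unbounded.

During a short interval $[0,t_1]$, raise the forfeiture rate of each pending case of size $b$ from $p$ to $p+1$, and leave its refund rate at $q$. The frozen generator is unchanged. The proof of Theorem \ref{thm:fluid} therefore applies, with an extra term $-x_b$ in $\dot x_b$. Starting from $\bar x$, the modified solution moves by $-t_1\bar x_b$ in direction $b$, up to $O(t_1^2)$. For all small $t_1>0$ it ends off the stable fiber.

Hence there are an integer $i$ and a neighborhood $\mathcal U$ of $(0,\bar x)$, disjoint from $\mathcal N$, with the following property. Uniformly over initial states in $\mathcal U$, with probability tending to one, the modified chain lies in $\mathcal N$ at time $iT$ and has at most $C_2t_1\eta$ forfeitures of size $b$ during $[0,t_1]$. Here $C_2$ does not depend on $t_1$. On this event, the likelihood ratio of the original chain to the modified chain is at least
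\[
\Big(\frac p{p+1}\Big)^{C_2t_1\eta}.
\]
Choose $t_1$ so that this is at least $e^{-c\eta/2}$. For the original chain and large $\eta$,
\begin{equation}\label{eq:leave}
\P\big(\Xi_\eta(iT)\in\mathcal N\big)\ge\tfrac12e^{-c\eta/2}\qquad\text{for all initial states in }\mathcal U.
\end{equation}

\emph{Step 4: Conclusion.} In stationarity, moving from $\mathcal N$ at time $0$ to its complement at time $iT$ is exactly as likely as the reverse. By \eqref{eq:stay} and \eqref{eq:leave},
\[
\tfrac12e^{-c\eta/2}\,\Pi_\eta(\mathcal U)\le i\,e^{-c\eta}.
\]
Thus $\Pi_\eta(\mathcal U)\to0$, and $\Pi_\eta$ converges to the law of $(0,x^\circ(U))$. Theorem \ref{thm:fluid} then gives the convergence of the stationary processes.\qed

\end{document}
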